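# Optimal Model-Agnostic Unlearning and the Price of Adaptivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-agnostic deletion methods treat the training algorithm as a black box, which makes them applicable to neural networks. The standard method, sharding, buys speed with accuracy: to reach error $\varepsilon$ it retrains on about $1/\varepsilon$ examples per deletion, however much data there is. We determine the optimal tradeoff between accuracy, deletion cost and adaptivity for model-agnostic methods in the realizable PAC setting. With $n$ examples, the cost of a deletion is, up to logarithmic terms,

$$\frac{1+\min\{k,\sqrt Q,\varepsilon n\}}{\varepsilon^2 n}.$$

Here $k$ bounds the number of adaptively chosen changes in force at one time. The parameter $Q$ is the number of predictions the requester sees, with $Q=\infty$ if the models are published. The upper bound comes from arranging the shards in a knockout tournament. It gives exact unlearning and a worst-case cost bound for every sequence of requests. In particular, every efficient PAC learner can be converted into one with error $n^{-1/2}$ whose deletions cost $\mathrm{polylog}(n)$. The lower bound allows approximate unlearning, secret state, amortization and polynomial preprocessing. It shows that when models are published and requests are fully adaptive, no model-agnostic method is substantially faster than retraining to the same accuracy.

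## 1 Introduction

Organizations that train models on personal data must honor requests to erase that data. Removing a record from a database does not remove it from a model, and retraining after each request is expensive. *Machine unlearning* asks for the result of retraining at a fraction of its cost.

For convex models one can exploit the geometry of the loss. For general models, the main method with provable guarantees is the SISA framework of Bourtoule et al. [2021]. It splits the data into shards, trains one model per shard, and lets the models vote. A deletion retrains one shard. The drawback is that each model learns only from its own shard. A pattern too rare to be learned from one shard is missed by the ensemble, no matter how many shards there are.

Gupta et al. [2021] identified a second difficulty. People may decide what to delete after seeing the deployed model, and such *adaptive* requests can break guarantees proved for fixed sequences. Their remedy keeps the models secret and releases a limited number of differentially private predictions.

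Model-agnostic unlearning thus appears to demand three sacrifices: the accuracy of a single shard, secret models, and a budget on predictions. We ask which of them are necessary. The first is not. Against unrestricted adaptive requests, the other two are.

### 1.1 Main Results

We assume black-box access to a *weak learner*, which reaches error $1/4$ from $m$ examples on every reweighting of the data distribution. Cost is the number of examples passed to the learner plus the number of evaluations of its models. The notation $\tilde O$ hides factors polynomial in $m$ and $\log n$. Training from scratch to error $\varepsilon$ costs $\tilde O(1/\varepsilon)$. Let

$$\Gamma=1+\min\{k,\sqrt Q,\varepsilon n\}.$$

We prove the following.

1. **More shards can give more accuracy** (Theorem 3.1). Suppose single-shard training has error $\delta$ on reweightings of the data. A tournament with $K$ leaves has error $O(\delta\log K/\sqrt K)$, and changing one example retrains only $O(\log K)$ models. This holds for any training algorithm and extends to noisy labels.

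2. **An unlearning algorithm** (Theorems 4.1 and 4.2). Error $\varepsilon$ can be maintained at cost $\tilde O(1+\Gamma/(\varepsilon^2n))$ per update. Unlearning is exact, including the internal state. Exactness and the cost bound hold for every request in every sequence. Only the accuracy depends on limiting the requester.

3. **A matching lower bound** (Theorem 5.1). Every model-agnostic scheme pays $\tilde\Omega(\Gamma/(\varepsilon^2n))$ per update. This holds even for a consistent learner over a class of VC dimension $O(\log n)$.

At error $\varepsilon=n^{-1/2}$, where sharding costs about $\sqrt n$ per deletion, the results read as follows.

| Requester | Optimal cost, up to logarithmic factors |
|---|---|
| Nonadaptive | at most $1$ |
| Sees the models, with $k\ge1$ adaptive changes at a time | $\min\{k,\sqrt n\}$ |
| Fully adaptive, sees $Q\ge1$ predictions | $\min\{\sqrt Q,\sqrt n\}$ |
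| Fully adaptive, sees the models | $\sqrt n$, the cost of retraining |

The first and last rows rule out a black-box reduction from adaptive to nonadaptive unlearning that publishes its models and preserves both accuracy and speed. The third row shows that private aggregation gives the best possible protection when only predictions are released.

### 1.2 Related Work

Unlearning was introduced by Cao and Yang [2015] and given a probabilistic definition by Ginart et al. [2019]. We use the adaptive definition of Gupta et al. [2021]. Cohen et al. [2023] relate adaptive deletion to history independence, and Cianfarani and Cohen [2026] study models of requesters. Most accuracy guarantees for unlearning concern convex losses [Neel et al., 2021; Sekhari et al., 2021; Ullah and Arora, 2023; Regehr et al., 2026].

The closest algorithms to ours are sharding and subsampling. Subsampling trains on a small random subset and retrains when a request hits it [Ullah et al., 2021]; see also Tavory et al. [2026]. In our setting it has *expected* cost $\tilde O(1/(\varepsilon^2n))$ against nonadaptive requests, and our lower bound shows that this is optimal. But a requester who repeatedly removes and restores members of the subsample makes it retrain every time. The tournament achieves the same bound on every request.

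Earlier lower bounds concern memory [Ghazi et al., 2023; Cherapanamjeri et al., 2025; Radić et al., 2026] or gradient methods started from the trained optimum [Van Waerebeke et al., 2025]. Marchant et al. [2022] give slow-down attacks on a particular algorithm. Beimel et al. [2022] separate adaptive from oblivious adversaries for other dynamic problems. To our knowledge, there was no lower bound on the deletion cost of arbitrary model-agnostic schemes.

Several ingredients are borrowed. Training on the mistakes of earlier models is boosting by filtering [Schapire, 1990; Freund, 1995; Breiman, 1999], and capping weights to tolerate noise comes from smooth boosting [Servedio, 2003]. Passing selected examples up a tree appears in the cascade SVM [Graf et al., 2004]. We fill shards by min-wise hashing [Broder, 1997]. Section 4.1 protects random seeds with differential privacy, following Hassidim et al. [2020] and Gupta et al. [2021]. Our label-only attack adapts interactive fingerprinting [Hardt and Ullman, 2014; Steinke and Ullman, 2015], with a bias distribution of the kind used by Dwork et al. [2015] and Peter et al. [2024]. The new parts are the tournament, in which every model is evaluated on only a few shards' worth of examples, and the hard learner of Section 5.

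## 2 Preliminaries

An example is a pair $z=(x,y)$ with $y\in\{0,1\}$, and a dataset is a multiset of examples. We write $\mathrm{err}_\mu(h)$ for the error of $h$ under a distribution $\mu$, and identify a dataset with its empirical distribution. An update $u^t$ adds or deletes one example, taking $D^{t-1}$ to $D^t$. Deleting an absent example changes nothing, and we call such a request *idle*. Throughout, $n$ is sufficiently large.

A learning algorithm $\mathcal A$ maps $D^0$ to a model $\theta^0$ and a state. An unlearning algorithm $\mathcal R_{\mathcal A}$ processes $u^t$, updates the state, and outputs $\theta^t$.

**Definition 2.1 ($(\alpha,\beta,\gamma)$-unlearning [Gupta et al., 2021]).** The pair $(\mathcal A,\mathcal R_{\mathcal A})$ satisfies $(\alpha,\beta,\gamma)$-unlearning if the following holds for every $D^0$, every requester and every $t$. With probability at least $1-\gamma$ over $u^{\le t}$, all sets $E$ of models satisfy

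$$\Pr[\theta^t\in E\mid u^{\le t}]\le e^\alpha\Pr[\mathcal A(D^t)\in E]+\beta .$$

**Definition 2.2 (Weak learner).** A map $W$ from sequences of examples to *base models* is an *$m$-weak learner for $\mathcal P$* if, for every distribution $\mu$ on the support of $\mathcal P$,

$$\Pr_{S\sim\mu^m}[\mathrm{err}_\mu(W(S))\le 1/4]\ge 1/2 .$$

Any distribution-free PAC learner is a weak learner for every realizable $\mathcal P$. We take $W$ to be deterministic. A randomized learner can draw its coins from the seed below. This adds $O(\log n)$ bits to the description of each base model and changes none of our bounds.

**Definition 2.3 (Model-agnostic scheme).** A *scheme* draws a seed $r$ once and then runs a pair $(\mathcal A_r,\mathcal R_{\mathcal A_r})$, which may use further randomness. It accesses the learner in two ways:

- It may run $W$ on any sequence $S$, at cost $|S|$, and receive an opaque name for the resulting base model.
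- It may evaluate a named base model at any point, at cost $1$.

Its models have the form $\theta=(h_1,\dots,h_l,\varphi)$. The $h_i$ are named base models and $\varphi$ is an arbitrary measurable rule, which may depend on the data. On input $x$, the model predicts $1$ with probability $\varphi(x,h_1(x),\dots,h_l(x))$, using fresh coins. The scheme satisfies $(\alpha,\beta,\gamma)$-unlearning if Definition 2.1 holds for every value of $r$.

**Remark 2.1.** The seed is part of the learning algorithm, so the retraining baseline uses the same seed. A scheme whose baseline redraws all its randomness is the special case of an empty seed. Our lower bound covers both conventions, and our algorithm uses a seed. Fixing a seed does not by itself solve the problem of adaptivity, since a requester can still steer the data toward a dataset on which that seed performs badly. We therefore require accuracy explicitly.

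**Definition 2.4 (Requesters and accuracy).** Let $D^0\sim\mathcal P^n$. A *$(k,Q)$-requester* knows $\mathcal P$, $W$ and $D^0$, may keep state, and satisfies three conditions.

1. At all times $D^t\subseteq D^0$ and $|D^0\setminus D^t|\le\varepsilon n/100$.
2. There are datasets $\bar D^t\subseteq D^0$, fixed before the seed is drawn, such that $D^t$ and $\bar D^t$ differ in at most $k$ examples.
3. If $Q=\infty$, it sees every model $\theta^t$. Otherwise it sees only the predictions at $Q$ points in total, chosen adaptively.

A scheme is *$\varepsilon$-accurate* against such requesters if $\mathbb E[\mathrm{err}_{\mathcal P}(\theta^t)]\le\varepsilon$ for every $t$, whenever $W$ is an $m$-weak learner for $\mathcal P$.

Some version of the first condition is unavoidable, since $O(\varepsilon n)$ deletions can erase a region of mass $\varepsilon$. The case $k=0$ is nonadaptive and $k=\infty$ is fully adaptive. Even for $k=1$, the total number of adaptive requests is unlimited.

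### 2.1 Sample Compression and Differential Privacy

We use the following form of the compression bound of Littlestone and Warmuth [1986].

**Fact 2.1.** Fix a map $\Psi$ from $\kappa$-tuples of examples to classifiers, and let $S\sim\mu^s$ with $s\ge2$. With probability at least $1-\eta$, every $h$ obtained by applying $\Psi$ to a tuple from $S$ satisfies

$$\mathrm{err}_\mu(h)\le\max\left\{2\,\mathrm{err}_S(h),\ \frac{24(\kappa\ln s+\ln(1/\eta))}{s}\right\}.$$

The bound is trivial for $\kappa>s/4$. Otherwise, fix the positions of the tuple and let $p=\mathrm{err}_\mu(h)$. At least $3s/4$ examples are independent of $h$. By a Chernoff bound, they include fewer than $ps/2$ mistakes with probability at most $e^{-ps/24}$. A union bound over the $s^\kappa$ choices of positions gives the claim.

An algorithm $M$ is *$(\epsilon_0,\delta_0)$-differentially private* if $\Pr[M(X)\in E]\le e^{\epsilon_0}\Pr[M(X')\in E]+\delta_0$ for all $E$ and all $X,X'$ differing in one coordinate.

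**Fact 2.2 (Composition [Dwork and Roth, 2014, Corollary 3.21]).** Let $\epsilon_0<1$. The adaptive composition of $Q$ algorithms, each $(\epsilon_0/\sqrt{8Q\ln(1/\delta_0)},0)$-differentially private, is $(\epsilon_0,\delta_0)$-differentially private.

**Fact 2.3 (Generalization [Bassily et al., 2016]).** Let $\epsilon_0<1/3$, $0<\delta_0<\epsilon_0/4$ and $R\ge\epsilon_0^{-2}\log(4\epsilon_0/\delta_0)$. Suppose an $(\epsilon_0,\delta_0)$-differentially private algorithm receives $R$ i.i.d. inputs and outputs a predicate. With probability at least $1-\delta_0/\epsilon_0$, the predicate's average over these inputs is within $18\epsilon_0$ of its expectation on a fresh input.

## 3 A Reduction from Large to Small Training Sets

Boosting makes a small learner accurate, but it evaluates each model on many examples to find the rare mistakes. Deleting one training example can invalidate all of those evaluations. We instead give each model a small set of examples to judge, and let the hard ones advance.

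Let $\mathcal A^{\rm single}$ be any algorithm that trains on $s$ examples. Take a complete binary tree of height $H$ with $K=2^H$ leaves. There are $(H+1)s$ *lanes*, divided into blocks $0,\dots,H$ of $s$ lanes each. A node of height $i$ holds one *entry* in each lane of blocks $i,\dots,H$. An entry is an example together with a counter. Let $c^*=\lceil(H+1)/2\rceil$.

> **Algorithm 1: Tournament**
>
> **Input:** one example for each leaf and lane. All counters start at $0$.
>
> For $i=0,\dots,H$ and each node $v$ of height $i$:
>
> 1. If $i>0$, fill each lane of blocks $i,\dots,H$ with one of the two children's entries in that lane. If exactly one is marked hard, take it. Otherwise toss a fair coin. The entry keeps its counter and loses its mark.
> 2. Train $h_v$ by running $\mathcal A^{\rm single}$ on the examples in block $i$.
> 3. Mark an entry in a later block *hard* if $h_v$ misclassifies it and its counter is below $c^*$. Increment the counters of the hard entries.
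>
> **Output:** for each leaf $\ell$, the majority vote $g_\ell$ of the $H+1$ models on the path from $\ell$ to the root.

With the coins fixed, the contents of a node depend only on its subtree. Changing one input therefore affects a single path.

**Theorem 3.1 (A General Theorem).** *Let the inputs be i.i.d. from $\mu$. Suppose that for every $\mu'$ with density at most $2\sqrt K$ relative to $\mu$, the algorithm $\mathcal A^{\rm single}$ run on $s$ draws from $\mu'$ has $\mu'$-error at most $\delta$ with probability at least $1-\eta$. If $(H+1)\delta\le1/2$, then with probability at least $1-2K\eta$,*

$$\frac1K\sum_\ell\mathrm{err}_\mu(g_\ell)\le\frac{3(H+1)\,\delta}{\sqrt K}.$$

The proof is in Appendix A. The idea is that nearly every opponent is easy. A hard entry therefore almost always advances, while an easy one advances about half the time. Each mistake thus doubles an example's weight. An example that fools the majority on a path has been doubled about $H/2$ times, so its weight has grown by a factor of $\sqrt K$. The doublings add only $O(H\delta)$ to the total weight, so such examples have mass $O(H\delta/\sqrt K)$.

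**Remark 3.1 (Noise).** Let $\mathrm{opt}(\mu)$ be the best error in some class. Suppose $\mathcal A^{\rm single}$ has error at most $C\cdot\mathrm{opt}(\mu')+\delta_1$ on every $\mu'$, with probability $1-\eta$. We can then take $\delta=2C\sqrt K\,\mathrm{opt}(\mu)+\delta_1$. If $(H+1)\delta\le 1/2$, the resulting error is at most $3(H+1)(2C\cdot\mathrm{opt}(\mu)+\delta_1/\sqrt K)$.

## 4 Distributed Algorithms

We obtain the single-shard learner from $W$ by ordinary boosting. All proofs for this section are in Appendix B.

**Lemma 4.1.** *Let $W$ be an $m$-weak learner for $\mathcal P$, and let $2\le s\le n$. There is an algorithm $\mathcal A^{\rm single}$ with worst-case cost $\tilde O(s)$ that outputs a majority of $O(\log n)$ base models, each trained on $m$ of its $s$ inputs. For every $\mu$ on the support of $\mathcal P$, given $s$ draws from $\mu$, its error is $O(m\log^2n/s)$ with probability at least $1-n^{-3}$.*

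The full scheme runs $R$ independent tournaments. For a large constant $C$, let $a=\lceil Cm\ln^3n/\varepsilon\rceil$. We assume $a\le n$, that is, $\varepsilon\ge Cm\ln^3 n/n$. Let $K$ be the largest power of two satisfying

$$K\le\max\Big\{1,\ \min\big\{(n/(Ra))^2,\ \varepsilon^{-2}\big\}\Big\},\qquad\text{and let }s=\lceil a/\sqrt K\rceil .$$

A *slot* is an input position of one of the tournaments. There are $M=RK(H+1)s$ slots. Let $\pi=10\ln n/n$ and $L=\lceil6M\pi+3\log_2n\rceil$.

We treat the $j$th copy of an example $z$ as the *record* $(z,j)$, and a deletion removes the last copy. The seed $r_i$ of tournament $i$ contains its coins, its training randomness and a uniformly random leaf. It also contains a random function that gives each record an independent uniform *priority* in $[0,1]$ for each of the tournament's slots. A record is a *candidate* for a slot if its priority there is at most $\pi$. Records that are candidates for more than $L$ slots overall are *ignored*.

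> **Algorithm 2: $\mathcal A_r$, the learning algorithm**
>
> 1. Fill each slot with its candidate of smallest priority among the records of $D$ that are not ignored. If there is none, use a fixed dummy example.
> 2. Run the $R$ tournaments. Let $g_i$ be the output of tournament $i$ at its chosen leaf.
> 3. Save the candidate lists and the contents of all nodes.
> 4. Output the model that, on input $x$, predicts $y$ with probability proportional to $\exp(\xi\,|\{i:g_i(x)=y\}|)$, where $\xi=2\ln(3/\varepsilon)/R$.

> **Algorithm 3: $\mathcal R_{\mathcal A_r}$, the unlearning algorithm**
>
> 1. Unless the updated record is ignored, add it to or remove it from its candidate lists.
> 2. For each slot whose example changed, recompute the nodes from its leaf to the root.
> 3. Output the model defined in step 4 of Algorithm 2.

**Theorem 4.1 (Unlearning and Run-time Guarantees).** *For every seed and every update sequence, the model and state at time $t$ equal those produced by $\mathcal A_r(D^t)$. In particular, the scheme satisfies $(0,0,0)$-unlearning against all adaptive requesters. Training costs $\tilde O(n+R/\varepsilon)$, a prediction costs $\tilde O(R)$, and every update costs*

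$$\tilde O\left(1+\frac{R}{\varepsilon^2n}\right).$$

### 4.1 Private Aggregation and Accuracy

It remains to choose $R$. On any fixed dataset, each tournament is accurate with probability at least $0.98$. A requester with parameter $k$ can reach at most $(n+1)^k$ datasets at time $t$, so $R=\tilde O(k+1)$ suffices by a union bound. For the label-only case, note that the aggregation rule is the exponential mechanism, as in private prediction [Dwork and Feldman, 2018]. With $R=\tilde O(\sqrt Q+1)$, the predictions are differentially private in the seeds. The requester then cannot find a dataset on which many seeds fail.

**Theorem 4.2 (Accuracy Guarantees).** *Let $Cm\ln^3n/n\le\varepsilon\le1$. For all $k$ and $Q$, there is $R=\tilde O(\Gamma)$ for which the scheme is $\varepsilon$-accurate against $(k,Q)$-requesters. Training then costs $\tilde O(n)$, and every update costs $\tilde O(1+\Gamma/(\varepsilon^2n))$. For $Q=\infty$, the guarantee holds even if the requester sees the seed and the whole state.*

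## 5 Limits of Unlearning Guarantees

We now show that this tradeoff cannot be improved. The scheme may keep any secret state, including deleted examples and models trained on them. It may also observe all prediction queries and their answers.

**Theorem 5.1.** *For every constant $c\ge1$ there is $m=O(\log n)$ such that the following holds for all $k$, $Q$ and $200/n\le\varepsilon\le1/1600$. Consider a scheme that*

- *satisfies $(\alpha,\beta,\gamma)$-unlearning against $(k,Q)$-requesters, with $\alpha<\infty$ and $\beta+\gamma\le1/4$;*
- *is $\varepsilon$-accurate against $(k,Q)$-requesters; and*
- *spends at most $n^c$ on training and on each update.*

*Then there are a distribution $\mathcal P$, an $m$-weak learner, and a $(k,Q)$-requester making $\Theta(\varepsilon n)$ requests, for which the expected cost per update is*

$$\Omega\left(\frac{\Gamma}{\varepsilon^2n\log^2n}\right).$$

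*If $Q=\infty$, the factor $\log^2n$ can be dropped, and the number of requests can be $\Theta(J\varepsilon n)$ for any positive integer $J\le n^c$.*

We describe the attacks here and give the proof in Appendix C.

### 5.1 The Full-Model Setting

Positive examples have mass $\Theta(\varepsilon)$. Given $\Theta(\log n)$ of them, the learner ordinarily returns a perfect model, whose name identifies the positives it used.

The requester first deletes a secret random fraction of the positives. With high probability, this disqualifies every useful model the scheme has prepared. On the surviving positives, the learner returns a *coarse* model, which errs on a hidden set $F$ of negatives of mass $\Theta(\varepsilon)$. To get an accurate *fine* model, the scheme must include a member of $F$ in the training set. Each member costs $\Omega(1/\varepsilon)$ to find. So far the requests are nonadaptive, and they already force cost $\Omega(1/\varepsilon)$ over $O(\varepsilon n)$ updates.

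A fine model also identifies the member of $F$ that produced it. An adaptive requester deletes that example and forces another search. It can do so $k$ times, for $k$ up to order $\varepsilon n$.

### 5.2 The Label-Only Setting

If the models are hidden, the requester must trace the members of $F$ through predictions. It queries *probe* points on which the fine models vote in a pattern of its choice. If they all vote $1$, the probe looks like a fresh positive example. If they all vote $0$, it looks like a fresh member of $F$. An accurate aggregation rule must therefore be correlated with the votes. By accumulating these correlations across updates, the requester forces $\tilde\Omega(\sqrt Q)$ searches.

## 6 Conclusion and Discussion

The accuracy of a model-agnostic deletion method need not be that of a single shard. Given enough data, exact deletion at polylogarithmic cost is possible for every efficient PAC learner. Keeping that accuracy under adaptive requests multiplies the cost by the number of adaptive changes or by the square root of the number of predictions, whichever is smaller, until it reaches the cost of retraining.

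The results have limits. The tight tradeoff assumes a weak learner. For noisy labels we have only the static guarantee of Remark 3.1, which loses a logarithmic factor on the optimal error. The lower bound uses a learner built to memorize, so it does not rule out faster methods that exploit the structure of a particular model. Finally, we have not optimized the logarithmic factors or tested the tournament empirically.

## A Proof of Theorem 3.1

The models at heights below $i$ depend only on their own training randomness and on the inputs and coins of blocks $0,\dots,i-1$. Condition on all of these. The remaining lanes have independent inputs and coins, and are processed by the same rule. Hence the entries arriving at a node $v$ of height $i$ are i.i.d. Call their law $\mu_v$.

Let $p_v$ be the probability that $h_v$ marks a fresh entry from $\mu_v$ as hard. We define this at the root as well. Note that $p_v$ is at most the error of $h_v$ under $\mu_v$.

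For a leaf $\ell$ and an example $z$, let $N_{\ell,i}(z)$ be the number of models at heights below $i$ on the path from $\ell$ that misclassify $z$, truncated at $c^*$. This is the counter $z$ would carry on reaching height $i$ from $\ell$.

Consider an entry at a node $u$ with sibling $u'$. It advances with probability $1-p_{u'}/2$ if it is hard, and with probability $(1-p_{u'})/2$ otherwise. In both cases the probability lies between $(1-p_{u'})\,2^{\mathbb 1[\text{hard}]-1}$ and $2^{\mathbb 1[\text{hard}]-1}$. Its successive opponents come from disjoint subtrees, so they are independent given the models. Therefore the probability $\omega_{\ell,i}(z)$ that $z$, placed at $\ell$, reaches height $i$ satisfies

$$2^{N_{\ell,i}(z)-i}\prod_{u'}(1-p_{u'})\ \le\ \omega_{\ell,i}(z)\ \le\ 2^{N_{\ell,i}(z)-i},\tag{1}$$

where the product is over the $i$ siblings along the way.

The example in an entry from $\mu_v$ has density $\sum_\ell\omega_{\ell,i}(z)$ relative to $\mu$, where the sum is over the $2^i$ leaves below $v$. By (1), this density is at most $2^{c^*}\le2\sqrt K$. The hypothesis on $\mathcal A^{\rm single}$ therefore gives $\Pr[p_v>\delta]\le\eta$. With probability at least $1-2K\eta$, every node has $p_v\le\delta$. Assume this event.

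Take the expectation of $2^{\mathbb 1[\text{hard}]}$ for a fresh entry at the root. By (1),

$$1+\delta\ \ge\ \sum_\ell\mathbb E_{z\sim\mu}\Big[\omega_{\ell,H}(z)\,2^{N_{\ell,H+1}(z)-N_{\ell,H}(z)}\Big]\ \ge\ \frac{(1-\delta)^H}{K}\sum_\ell\mathbb E_{z\sim\mu}\big[2^{N_{\ell,H+1}(z)}\big].$$

Since $(H+1)\delta\le1/2$, it follows that

$$\frac1K\sum_\ell\mathbb E_{z\sim\mu}\big[2^{N_{\ell,H+1}(z)}-1\big]\le(1-\delta)^{-(H+1)}-1\le2(H+1)\delta .$$

The integrand is nonnegative. If $g_\ell$ misclassifies $z$, then $N_{\ell,H+1}(z)=c^*$, and the integrand is at least $2^{c^*-1}\ge\sqrt{K/2}$. The average error is therefore at most $2\sqrt2\,(H+1)\delta/\sqrt K$. ∎

## B Missing Details from Section 4

### B.1 Proof of Lemma 4.1

Give each input weight $1$, and run $T_0=\lceil7\ln n\rceil+1$ rounds. In each round, draw $m$ inputs independently with probability proportional to weight, run $W$, and evaluate the result on all $s$ inputs. Repeat until the weighted error is at most $1/4$ or $\lceil5\log_2n\rceil$ attempts have been made, and keep the last model. Then triple the weights of its mistakes. Output the majority of the $T_0$ models. The cost is $O((m+s)\log^2n)$.

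Every round finds a model of weighted error at most $1/4$, except with total probability $T_0n^{-5}\le n^{-3}/2$. The final total weight is then at most $s(3/2)^{T_0}$. An input misclassified by the majority would have weight at least $3^{T_0/2}$. This is impossible because $s(\sqrt3/2)^{T_0}<1$. So the output is consistent with the inputs. Now apply Fact 2.1 with $\kappa=mT_0$ and $\eta=n^{-3}/2$. ∎

### B.2 Proof of Theorem 4.1

For fixed $r$, the candidate lists and slot contents are functions of the current dataset. The contents of each node are a function of the slots below it. Algorithm 3 recomputes every ancestor of a changed slot. By induction on $t$, its state and output equal those of $\mathcal A_r(D^t)$.

Recomputing a node takes one run of $\mathcal A^{\rm single}$ and at most $Hs$ evaluations. Since $H\le2\log_2n$, this costs $\tilde O(s)$. An update changes at most $L=\tilde O(1+M/n)$ slots, so it costs $\tilde O((1+M/n)s)$. Also $M\le2(H+1)Ra\sqrt K$. There are two cases.

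- If $Ra>n$, then $K=1$ and $s=a$. The cost is $\tilde O(Ra^2/n)$.
- If $Ra\le n$, then $\sqrt K\le n/(Ra)$, so $M=\tilde O(n)$. By the maximality of $K$, we have $s\le1+\sqrt2\max\{Ra^2/n,\ a\varepsilon\}$.

As $a=\tilde O(1/\varepsilon)$, both cases give the stated update cost. Training costs $\tilde O(M)=\tilde O(n+Ra)$. A prediction evaluates $R(H+1)T_0$ base models. ∎

### B.3 Proof of Theorem 4.2

**Ignored records.** A record is a candidate for $\mathrm{Bin}(M,\pi)$ slots. Since $L\ge6M\pi$, it is ignored with probability at most $2^{-L}\le n^{-3}$. With probability at least $1-n^{-2}$, no record of $D^0$ is ignored. Because $D^t\subseteq D^0$, we may analyze the variant that ignores nothing, at a loss of $n^{-2}$. In this variant, tournament $i$ depends only on $r_i$ and the current dataset.

**One tournament.** Fix $D\subseteq D^0$ with $|D|\ge n/2$. Call $r_i$ *good for $D$* if each of its slots has a candidate and $\mathrm{err}_D(g_i)\le\varepsilon/100$. We claim that

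$$\Pr[r_i\text{ is bad for }D]\le0.02.\tag{2}$$

A slot lacks a candidate with probability at most $(1-\pi)^{n/2}\le n^{-5}$, and a tournament has $O(n^2\log n)$ slots. So with probability $1-o(1)$, each slot holds the record of smallest priority in all of $D$. Those records are i.i.d. uniform on $D$.

Apply Theorem 3.1 to them, with $\mu=D$, $\eta=n^{-3}$, and $\delta=O(m\log^2n/s)$ from Lemma 4.1. Since $s\ge a\varepsilon$, we have $(H+1)\delta\le1/2$ for large $C$. With probability at least $1-2/n$, the average error over leaves is

$$O\!\left(\frac{m\log^3n}{s\sqrt K}\right)=O\!\left(\frac{m\log^3n}{a}\right)\le\frac{\varepsilon}{10^4}.$$

Markov's inequality over the random leaf gives (2).

**Most tournaments are good for $D^t$.** Fix $D^0$ and $t$. We show that with probability $1-O(n^{-2})$, at most $R/10$ seeds are bad for $D^t$. Either of the following choices of $R$ works. The smaller one is $\tilde O(\Gamma)$.

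1. Let $k_1=\min\{k,\lfloor\varepsilon n\rfloor\}$ and $R=\lceil100(k_1+2)\ln(n+1)\rceil$. The dataset $D^t$ is within $k_1$ records of a fixed dataset, namely $\bar D^t$ or $D^0$. So it belongs to a family of at most $(n+1)^{k_1}$ datasets that is independent of the seed. For each possible dataset, (2) and Hoeffding's inequality bound the probability of more than $R/10$ bad seeds by $e^{-R/100}$. A union bound finishes this case. The argument does not depend on what the requester sees.

2. If $Q<\infty$, let $R=\lceil C'(1+\sqrt Q)\ln^2n\rceil$ for a large constant $C'$. Fix the history of the interaction. Changing one seed changes at most one vote, so each prediction is $(2\xi,0)$-differentially private in $(r_1,\dots,r_R)$. By Fact 2.2, the requester's whole view is $(1/250,n^{-3})$-differentially private. The predicate "bad for $D^t$" is computed from this view. By Fact 2.3 and (2), the fraction of bad seeds is at most $0.02+18/250<0.1$, except with probability $250n^{-3}$.

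**Population error.** The output of a good tournament is a fixed function of $(H+1)T_0m=O(m\log^2n)$ examples of $D^0$. Its error on $D^0$ is at most $\varepsilon/100+\varepsilon/100$, counting every missing example as a mistake. Apply Fact 2.1 to $D^0$ with $\eta=n^{-2}$. As $\varepsilon\ge Cm\ln^3n/n$, every good tournament has $\mathrm{err}_{\mathcal P}(g_i)\le\varepsilon/25$.

If more than $R/4$ votes are wrong at a point, then more than $0.15R$ good tournaments are wrong there. By Markov's inequality, such points have mass at most $(\varepsilon/25)/0.15<\varepsilon/3$. At any other point, the aggregation rule errs with probability at most $e^{-\xi R/2}=\varepsilon/3$. The expected error is thus at most $2\varepsilon/3+O(n^{-2})\le\varepsilon$. The costs follow from Theorem 4.1 and $R=\tilde O(\varepsilon n)$. ∎

## C Details from Section 5

We prove Theorem 5.1 for a random instance. Averaging then gives a fixed instance. If $Q<\infty$, set $J=1$.

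### C.1 The Instance

Let

$$N=n^2,\qquad\rho=400\varepsilon\le\tfrac14,\qquad q=10^{-8},\qquad d=\lceil(3c+4)\ln n/q\rceil,\qquad n_0=\lfloor\varepsilon n/200\rfloor .$$

For each $i\in[N]$, independently draw $x_i$ uniformly from $[0,1]$ and $y_i\sim\mathrm{Bernoulli}(\rho)$. Let $\mathcal P$ be uniform on these $N$ examples, which we identify with their indices. For each $j\in[J]$, let $B_j$ contain each positive example independently with probability $q$. Let $F_j$ contain each negative example independently with probability $\rho$. Set $F_0=\emptyset$.

The *level* of a set $\tau$ of $d$ positives is the largest $j$ with $\tau\cap B_j=\emptyset$, or $0$ if there is none. A *signature* is a pair $(\tau,z)$ with $\tau\subseteq[N]$, $|\tau|\le d$ and $z\in[N]\cup\{\bot\}$. Each signature receives an independent uniform *name* in $[0,1]$.

On input $S$, the learner $W$ discards all examples outside the support of $\mathcal P$. Let $\tau$ be the first $d$ distinct positives in $S$, or all of them if there are fewer. There are three cases.

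- If $|\tau|<d$, it returns the name of $(\tau,\bot)$. This model predicts $1$ exactly on $\tau$.
- If $\tau$ has level $j$ and $S$ contains no member of $F_j$, it returns the name of $(\tau,\bot)$. This *coarse* model predicts $1$ on the positives and on $F_j$.
- If $\tau$ has level $j$ and $z$ is the first member of $F_j$ in $S$, it returns the name of $(\tau,z)$. This *fine* model predicts $1$ on the positives. We call $z$ its *witness*.

If $Q<\infty$, we also draw an independent uniform *probe* $x_{b,e}\in[0,1]$ for each $b\in\{0,1\}^N$ and $e\in[Q]$. On $x_{b,e}$, coarse models predict $1$, and a fine model with witness $z$ predicts $b_z$. All other evaluations return $0$.

The learner is consistent on samples from the support. Restricted to the support, its outputs are indicators of sets of fewer than $d$ points, together with $J+1$ other functions. This class has VC dimension $O(d+\log(J+1))=O(\log n)$. A consistent learner reaches error $1/4$ with probability $1/2$ from a number of examples linear in the VC dimension [Blumer et al., 1989]. So $W$ is an $m$-weak learner with $m=O(\log n)$.

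The $n$ sampled indices are distinct with probability at least $1/2$. If they are not, our requester stays idle. From now on we condition on distinctness, and by symmetry we take the indices to be $[n]$. After this conditioning, the expected error at each time is at most $2\varepsilon$.

**The schedule.** The requester runs $J$ phases. For a parameter $k'\le\min\{k,n_0\}$, phase $j$ has three stages, each padded with idle requests to the stated length.

1. Use $n_0$ requests to delete $B_j\cap[n]$, or its first $n_0$ members if it is larger.
2. Use $k'$ requests for adaptive deletions, as specified in Section C.3 or C.4.
3. Use $k'$ requests to restore the deletions of stage 2, then $n_0$ requests to restore those of stage 1.

At most $2n_0\le\varepsilon n/100$ examples are ever missing. The dataset is always within $k'$ examples of the one obtained by staying idle in stage 2. A phase has between $2n_0$ and $4n_0$ requests.

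**Hidden values.** Call a real number *hidden* if it is an $x_i$ that has not been given to the scheme, a name not yet returned by $W$, or a probe not yet queried. Consider the experiment in which the oracles and the requester treat hidden values as unrecognized. There, the run is independent of each such value for as long as it stays hidden. The scheme submits and lists only finitely many reals, so almost surely none of them is hidden. The two experiments therefore agree almost surely, and we work in the modified one. In particular, the run is independent of the examples $i>n$, their labels, and their membership in the sets $F_j$.

### C.2 Witnesses Are Expensive and Necessary

Let $G$ be the event that, for every $j$, no call to $W$ before phase $j$ selects a set $\tau$ of size $d$ that is disjoint from $B_j$.

**Lemma C.1.** $\Pr[G]\ge1-n^{-2}$.

*Proof.* Fix $j$ and the labels. Simulate the interaction before phase $j$, omitting the index $j$ from the definition of level. The simulation is independent of $B_j$. It agrees with the real run until the first call whose set $\tau$ has size $d$ and avoids $B_j$. Each simulated call has this property with probability at most $(1-q)^d\le n^{-3c-4}$. The real run makes at most $n^{2c+2}$ nonempty calls. A union bound over these calls and over $j\le n^c$ proves the claim. ∎

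Let $Z_j$ be the set of witnesses of the level-$j$ fine models returned by the end of phase $j$. Let $\mathrm{cost}_j$ be the cost incurred during phase $j$.

**Lemma C.2.** $\mathbb E|Z_j|\le\rho\,\mathbb E[\mathrm{cost}_j]+1/n$.

*Proof.* Reveal whether a negative example belongs to $F_j$ only when the answer is needed. This happens in a level-$j$ call to $W$ that includes the example, or when a level-$j$ coarse model is evaluated on it. Neither requester below inspects $F_j$, and predictions at probes do not inspect it either.

Each unit of cost therefore reveals at most one new membership bit. Given the past, that bit is $1$ with probability $\rho$. So the expected number of members of $F_j$ discovered during phase $j$ is at most $\rho\,\mathbb E[\mathrm{cost}_j]$. On $G$, no bit of $F_j$ is revealed before phase $j$, so all of $Z_j$ is discovered during the phase. Off $G$, use $|Z_j|\le n$. ∎

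For a model $\theta$ and $b\in\{0,1\}^N$, let $v(b)$ be the following vector of votes. Coarse models vote $1$, a fine model with witness $z$ votes $b_z$, and all other models vote $0$. Define

$$f_\theta(b)=\int_0^1\varphi(x,v(b))\,dx,\qquad\mathrm{gap}(\theta)=f_\theta(\mathbf 1)-f_\theta(\mathbf 0).$$

If $\theta$ contains no fine model, its gap is $0$.

Call a model in phase $j$ *clean* if all its coarse and fine models have level $j$, and none of its signatures contains an example that is currently deleted.

**Lemma C.3.** *Let $\theta$ be the model at the end of stage 1 of phase $j$, or after any fixed number of requests of stage 2. Then*

$$\Pr[\theta\text{ is clean}]\ge0.73,\qquad\mathbb E\big[\mathbb 1[\theta\text{ is clean}]\,(1-\mathrm{gap}(\theta))\big]\le0.01 .$$

*Proof.* For $D\subseteq[n]$, let $E_D$ be the set of models that list a name whose signature contains an example outside $D$. Run on $D$, the algorithm $\mathcal A_r$ almost surely never submits such an example to $W$, and so never obtains such a name. There are finitely many sets $D$. Hence, for almost every instance and seed, $\Pr[\mathcal A_r(D)\in E_D]=0$ for all $D$ simultaneously. Since $\alpha<\infty$, Definition 2.1 gives

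$$\Pr[\theta\in E_{D^t}]\le\beta+\gamma\le1/4 .$$

By Markov's inequality, $|B_j\cap[n]|>n_0$ with probability at most $\rho qn/n_0<0.01$.

Suppose that neither of these two events occurs and that $G$ holds. All of $B_j\cap[n]$ is deleted, so each coarse or fine model in $\theta$ has $\tau\cap B_j=\emptyset$. Its level is thus at least $j$. It was returned before any later phase began, so by $G$ its level is at most $j$. Hence $\theta$ is clean, which proves the first claim.

Now condition on the run, and suppose $\theta$ is clean. An example $i>n$ has a uniform location and is independent of the run. With probability $\rho$ it is positive and receives the votes $v(\mathbf 1)$. With probability $(1-\rho)\rho$ it lies in $F_j$ and receives the votes $v(\mathbf 0)$. The conditional expected error is therefore at least

$$\left(1-\frac nN\right)\Big(\rho\,(1-f_\theta(\mathbf 1))+(1-\rho)\rho\,f_\theta(\mathbf 0)\Big)\ \ge\ \frac\rho2\,(1-\mathrm{gap}(\theta)).$$

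The expected error is at most $2\varepsilon$, and $4\varepsilon/\rho=0.01$. ∎

### C.3 The Full-Model Attack

Let $Q=\infty$ and $k'=\min\{k,n_0\}$. In each step of stage 2, the requester looks for a fine model in the current ensemble whose witness is still present, and deletes that witness. If there is none, it stays idle.

Consider the $k'+1$ models covered by Lemma C.3. Each is clean and contains a fine model with probability at least $0.73-0.01$. In that case, all of its witnesses belong to $Z_j$ and are present. Unless it is the last of the $k'+1$ models, one of these witnesses is then deleted for the rest of the stage. Each such model therefore contributes a different member of $Z_j$, and

$$\mathbb E|Z_j|\ge0.72\,(k'+1).\tag{3}$$

By Lemma C.2, $\mathbb E[\mathrm{cost}_j]=\Omega((k'+1)/\varepsilon)$ in every phase. A phase has $\Theta(\varepsilon n)$ requests, and $k'+1=\Omega(\Gamma)$. Removing the conditioning on distinct indices loses at most a factor of $2$. This proves the theorem for $Q=\infty$.

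### C.4 The Label-Only Attack

Let $Q<\infty$, so there is one phase. Since $F_0=\emptyset$, every fine model has level $1$, and all witnesses lie in $Z=Z_1$. Set

$$k'=\min\left\{k,\ n_0,\ \left\lfloor\frac{\sqrt Q}{2\ln^2n}\right\rfloor\right\}.$$

If $k'=0$, the requester of Section C.3 looks at nothing, and (3) applies. So assume $k'\ge1$, and let

$$w=k'\lceil\ln^4n\rceil,\qquad\Lambda=\ln(100n),\qquad\vartheta=\sqrt{8k'w\ln n}.$$

Note that $k'w\le Q$.

The requester keeps a score $S_i$, initially $0$, for each $i\in[n]$. An example is *accused* if it is present and $S_i>\vartheta$. Stage 2 has $k'$ rounds. In each round, the following step is repeated $w$ times, and is skipped whenever some example is accused.

> Draw $\lambda$ uniformly from $[-\Lambda,\Lambda]$ and set $p=1/(1+e^{-\lambda})$. Draw $b_i\sim\mathrm{Bernoulli}(p)$ independently for each present $i$, and set all other $b_i=0$. Query $x_{b,e}$ for a new index $e$, and receive the prediction $\hat y$. Add $\hat y\,(b_i-p)$ to $S_i$ for each present $i$.

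At the end of a round, the requester deletes one accused example, or stays idle if there is none. No score ever exceeds $\vartheta+1$.

We claim that $\mathbb E|Z|>k'/10$. Suppose not.

**The gain from one probe.** In a round with model $\theta$, let $V\subseteq Z$ be the set of its present witnesses. The probe is a fresh uniform point. So given the past, $\lambda$ and $b$, the prediction has mean $f_\theta(b)$. Among the random bits, this mean depends only on $(b_i)_{i\in V}$.

Let $g(\lambda)=\mathbb E[f_\theta(b)\mid\lambda]$, with the past fixed. Differentiating the Bernoulli probabilities gives

$$g'(\lambda)=\mathbb E\Big[f_\theta(b)\sum_{i\in V}(b_i-p)\ \Big|\ \lambda\Big].$$

The expected total increase of the scores in $V$ is therefore $\Delta/(2\Lambda)$, where $\Delta=g(\Lambda)-g(-\Lambda)\in[-1,1]$. The value of $\Delta$ is fixed throughout the round.

At $\lambda=\Lambda$, all present bits equal $1$ with probability at least $0.99$. At $\lambda=-\Lambda$, they all equal $0$ with the same probability. All witnesses of a clean model are present, so a clean $\theta$ has $\Delta\ge\mathrm{gap}(\theta)-0.02$. By Lemma C.3, in every round

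$$\mathbb E[\Delta]\ge0.73-0.01-0.02-0.27=0.43.\tag{4}$$

**Examples outside $V$.** Write $S_i=S_i^{\rm in}+S_i^{\rm out}$, where $S_i^{\rm in}$ collects the increments received while $i\in V$. For a present $i\notin V$, the bit $b_i$ is independent of $\hat y$ given $\lambda$ and the past. So $S_i^{\rm out}$ is a martingale with at most $k'w$ increments, each in $[-1,1]$.

Let $\mathcal E$ be the event that $|S_i^{\rm out}|\le\vartheta$ for all $i$ at all times. By the maximal form of Azuma's inequality,

$$\Pr[\mathcal E^c]\le2n\exp\big(-\vartheta^2/(2k'w)\big)=2n^{-3}.$$

For $i\notin Z$ we have $S_i^{\rm in}=0$. So on $\mathcal E$, only members of $Z$ are ever accused.

**Comparing two bounds.** Let $X=\sum_iS_i^{\rm in}$ at the end of stage 2. A round with a skipped probe ends by deleting an accused example. On $\mathcal E$ there are at most $|Z|$ such rounds. By (4) and $\Delta\le1$,

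$$\mathbb E[X]\ge\frac{w}{2\Lambda}\Big(0.43k'-\mathbb E|Z|-2k'n^{-3}\Big)\ge\frac{0.15\,k'w}{\Lambda}.$$

On the other hand, on $\mathcal E$ we have $S_i^{\rm in}\le2\vartheta+1\le3\vartheta$ for every $i\in Z$. Always $X\le nk'w$. Hence

$$\mathbb E[X]\le3\vartheta\,\mathbb E|Z|+2k'wn^{-2}\le0.3\,\vartheta k'+2k'wn^{-2}.$$

Dividing both bounds by $k'w$ gives

$$\frac{0.15}{\ln(100n)}\le0.3\sqrt{\frac{8}{\ln^3n}}+\frac2{n^2},$$

which is false for large $n$. This proves the claim.

By Lemma C.2, the expected cost of the phase is $\Omega((k'+1)/\varepsilon)$. The phase has $\Theta(\varepsilon n)$ requests, and $k'+1=\Omega(\Gamma/\log^2n)$. Removing the conditioning on distinct indices again loses at most a factor of $2$. This completes the proof of Theorem 5.1. ∎
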